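# PAC-Bayesian Guarantees for Learning-to-Optimize: A Direct Proof and a Covering-Free Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the PAC-Bayesian generalization bound of Sucker, Fadili and Ochs for learned optimization algorithms. It covers their general theorem and its specialization to the sublevel risk, with the same constants and under weaker hypotheses. The argument consists of two computations, both resting on $1+x\le e^x$, and one use of Markov's inequality. It needs no exponential families, variational formula or regular conditional distributions, and it quotes no concentration lemma. The ingredients are classical, and the simplification lies in their arrangement. The same argument also removes the covering assumption from the risk bound, with $\log(\sqrt N+3)$ in place of the covering term for a data set of size $N$.

## 1 Introduction

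An optimization algorithm whose hyperparameters were fitted to sample problems usually escapes a worst-case analysis. One can still certify that its performance on the samples carries over to new problems from the same distribution. Sucker, Fadili and Ochs (2025), hereafter SFO, prove such a certificate. It tolerates unbounded losses and occasional divergence, because the risk is conditioned on reaching a sublevel set. Their derivation passes through data-dependent exponential families and six lemmas, which leads to our first question:

> *How much of this machinery is needed to obtain the bound with its exact constants?*

The result in question is their Theorem 1, made precise in the example that closes their Section 4.2. We prove it as Corollary 8.

**Theorem 1 (Informal).** *Suppose that the sublevel threshold is square-integrable, and that the index set $\Gamma\subset(0,\infty)$ is represented by $K$ of its points up to an error $C$. With probability at least $1-\varepsilon$, for all $\lambda\in\Gamma$ and all posteriors $Q$, the sublevel risk $R$ and its empirical version $\hat R$ satisfy*
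$$
Q[R]\le Q[\hat R]+\frac{\mathrm{KL}(Q)+\log(K/\varepsilon)+C}{\lambda}+\frac{\lambda}{2N}\,Q[v],
$$
*where $\mathrm{KL}(Q)$ is the divergence from the prior and $v$ is an explicit second moment.*

We exhibit one non-negative function $W$ of the data whose mean is at most $Ke^C$. Whenever $W\le Ke^C/\varepsilon$, the inequality $1+x\le e^x$ gives the bound for all $\lambda$ and $Q$ at once.

For unbounded losses, the covering assumption of SFO can force $\Gamma$ to be finite (Remark 10). This suggests a second question:

> *Does the same proof work without that assumption?*

It does, after changing only $W$ (Theorem 9). This addition is not needed for Theorem 1.

### 1.1 Related Work

We discuss only work that bears on the proof. For background, see Catoni (2007) and Alquier (2024).

#### 1.1.1 Learning-to-Optimize with Guarantees

The approach of SFO goes back to Sucker and Ochs (2023). SFO prove a form of the formula of Donsker and Varadhan (1975) for exponential families. They then derive a tail bound for the log-partition function at each index, and combine these bounds in a covering lemma. The exponential-moment condition is checked separately in two settings, using a quoted lower-tail inequality. *We recover their general theorem in one computation and treat both settings in a second.*

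#### 1.1.2 Change of Measure

For a fixed index, van Erven (2014, Lemma 6) gives a very short PAC-Bayesian argument using the inequalities of Jensen and Markov. The pointwise inequality used below is the Fenchel–Young inequality for $x\log x-x+1$. Its integrated form is weaker than the Donsker–Varadhan inequality, yet allows one to recover it, as Jiao, Han and Weissman (2017) discuss. Ohnishi and Honorio (2021) apply inequalities of this kind to PAC-Bayesian bounds. *We use the weaker form directly. Once the exponent is shifted by the confidence term, nothing is lost.*

#### 1.1.3 Uniformity in the Index

The argument closest to ours is that of Alquier (2024, Theorem 2.4), who treats bounded losses and a finite grid by summing over the grid. Such sums are an instance of the method of mixtures (see Chugg, Wang and Ramdas, 2023). For countable classes, van Erven (2014, Lemma 5) lets the index depend on the hypothesis. Casado et al. (2024) obtain uniformity over all indices for unbounded losses at a cost of $\log N$, and a cost of $\log(2\sqrt N)$ is familiar for bounded losses (Maurer, 2004). *We borrow the summation, and for Theorem 9 also the hypothesis-dependent index.*

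#### 1.1.4 Unbounded Losses

A non-negative variable with finite second moment has a sub-Gaussian lower tail (Maurer, 2003). PAC-Bayesian uses of this fact include van Erven (2014, Lemma 3), Rivasplata et al. (2020, Appendix E) and Chugg, Wang and Ramdas (2023, Corollary 4.10). *Our second computation is this known argument, written out in full.*

Section 2 fixes the setting. Section 3 proves the general theorem, and Section 4 applies it to optimization algorithms. Section 5 assesses what has been simplified.

## 2 Setting & Assumptions

### 2.1 Notation

We write $\mu[f]$ for the integral of $f$ with respect to $\mu$, use $0\cdot\infty=0$, and fix $\varepsilon\in(0,1)$. A statement holds *with probability at least $1-\varepsilon$* if it holds on a measurable event of at least that probability. An upper bound equal to $+\infty$ counts as true.

Given a probability measure $\pi$, called the *prior*, a *posterior* is any probability measure $Q\ll\pi$. If $q$ is its density, we put $\mathrm{KL}(Q):=Q[\log q]$. Since $q\log q\ge-1/e$, this integral always exists, and it is finite exactly when $\log q$ is $Q$-integrable.

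### 2.2 Main Assumptions and Definitions

**Assumption 1.** The problem parameters $P,P_1,\dots,P_N$ are i.i.d. with values in a measurable space $\mathcal P$, and $S:=(P_1,\dots,P_N)$. The loss $\ell:\mathbb R^n\times\mathcal P\to[0,\infty]$ is measurable.

**Assumption 2.** The hyperparameters range over a measurable space $\mathcal H$ with a fixed prior $\pi$. The algorithm, started at a fixed $x^{(0)}$, is a measurable map $\mathcal A:\mathcal H\times\mathcal P\to\mathbb R^n$.

We abbreviate $\ell(h,p):=\ell(\mathcal A(h,p),p)$. This function is measurable, being the composition of $\ell$ with $(h,p)\mapsto(\mathcal A(h,p),p)$.

**Definition 2.** Let $\Gamma$ be a non-empty set. A *family of exponents* consists of measurable functions $f_\lambda:\mathcal H\times\mathcal P^N\to[-\infty,\infty)$, $\lambda\in\Gamma$. Its *partition functions* are
$$
c_\lambda(s):=\pi\big[e^{f_\lambda(\cdot,s)}\big].
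$$
They are measurable by Tonelli's theorem.

**Assumption 3.** There are $\lambda_1,\dots,\lambda_K\in\Gamma$ and $C\ge0$ such that $c_\lambda(s)\le e^C\max_j c_{\lambda_j}(s)$ for all $\lambda\in\Gamma$ and $s\in\mathcal P^N$.

These assumptions follow from those of SFO. They take $\mathcal P$ and $\mathcal H$ to be Polish and require $0<c_\lambda<\infty$. They also cover a compact $\Gamma$ by sets $O_1,\dots,O_K$, on each of which $\lambda\mapsto\log c_\lambda(s)$ oscillates by at most $C$ for every $s$. To obtain Assumption 3, choose $\lambda_j\in O_j\cap\Gamma$, or any point of $\Gamma$ if this intersection is empty.

## 3 General PAC-Bayesian Theorem

The first computation gives uniformity in the posterior and in the index together.

**Theorem 3.** *Let $(f_\lambda)_{\lambda\in\Gamma}$ be a family of exponents. Let $W:\mathcal P^N\to[0,\infty]$ be measurable, with $c_\lambda\le W$ for all $\lambda$ and $\mathbb E[W(S)]\le M$ for some $M\in(0,\infty)$. Then, with probability at least $1-\varepsilon$, for all $\lambda\in\Gamma$ and all posteriors $Q$,*
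$$
Q[f_\lambda(\cdot,S)]\le \mathrm{KL}(Q)+\log(M/\varepsilon). \tag{1}
$$
*In particular, if Assumption 3 holds and $\mathbb E[c_\lambda(S)]\le1$ for all $\lambda$, then (1) holds with $M=Ke^C$.*

**Proof.** Put $a:=\log(M/\varepsilon)$. By Markov's inequality, $W(S)\le e^a$ with probability at least $1-\varepsilon$. Fix $s$ with $W(s)\le e^a$, an index $\lambda$, and a posterior $Q$ with density $q$ and $\mathrm{KL}(Q)<\infty$. Write $f:=f_\lambda(\cdot,s)$.

We have $0<q<\infty$ $Q$-almost surely, and $Q[e^f/q]=\pi[e^f\mathbf 1_{\{q>0\}}]\le c_\lambda(s)$. Hence $x\le e^x-1$ gives
$$
Q[f-a-\log q]\;\le\;Q\big[e^{f-a}/q\big]-1\;\le\;e^{-a}W(s)-1\;\le\;0. \tag{2}
$$
The first integral exists in $[-\infty,\infty)$, because its integrand has an integrable majorant. Adding $Q[a+\log q]=a+\mathrm{KL}(Q)$ yields (1). For the last claim, take $W:=e^C\sum_{j=1}^K c_{\lambda_j}$. ∎

**Example 4.** Take $f_\lambda(h,s):=\langle\eta(\lambda),T(h,s)\rangle+\log b(h)$, where $\eta$ and $T$ are $\mathbb R^k$-valued, and $T$ and $b>0$ are measurable. The last claim of Theorem 3 becomes
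$$
Q\big[\langle\eta(\lambda),T(\cdot,S)\rangle+\log b\big]\le\mathrm{KL}(Q)+\log(K/\varepsilon)+C .
$$
This is the general theorem for exponential families in Section 3 of SFO.

**Remark 5.** The proof uses no property of the law of $S$ other than the bound on $\mathbb E[W(S)]$, and (2) is carried out for one data set at a time. It therefore also applies to a prior given by a probability kernel from a second data set $S'$: replace $S$ by $(S,S')$. If $S'$ is independent of $S$, the moment estimates below remain valid, by integrating over $S$ first.

## 4 Guarantees for Learning-to-Optimize

The second computation verifies the moment condition. We state it for a generic non-negative loss, so that it serves both settings of SFO.

Let $X:\mathcal H\times\mathcal P\to[0,\infty]$ and $v:\mathcal H\to[0,\infty)$ be measurable, with
$$
\mathbb E[X(h,P)^2]\le v(h)\qquad\text{for all }h\in\mathcal H. \tag{3}
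$$
For $s=(p_1,\dots,p_N)$ and $\lambda\ge0$, define
$$
R(h):=\mathbb E[X(h,P)],\qquad \hat R(h,s):=\frac1N\sum_{i=1}^N X(h,p_i),\qquad
f_\lambda:=\lambda(R-\hat R)-\frac{\lambda^2v}{2N}.
$$
Note that $R\le\sqrt v<\infty$.

**Theorem 6.** *Suppose that Assumptions 1 and 2 and condition (3) hold. Then $\mathbb E[c_\lambda(S)]\le1$ for all $\lambda>0$. If, in addition, Assumption 3 holds for $\Gamma\subset(0,\infty)$, then with probability at least $1-\varepsilon$, for all $\lambda\in\Gamma$ and all posteriors $Q$,*
$$
Q[R]\le Q[\hat R(\cdot,S)]+\frac{\mathrm{KL}(Q)+\log(M/\varepsilon)}{\lambda}+\frac{\lambda}{2N}\,Q[v], \tag{4}
$$
*where $M=Ke^C$.*

**Proof.** Integrating $1-y\le e^{-y}$ over $[0,x]$ gives $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Thus, for fixed $h$ and $\lambda\ge0$, independence yields
$$
\mathbb E\big[e^{-\lambda\hat R(h,S)}\big]
=\Big(\mathbb E\big[e^{-\lambda X(h,P)/N}\big]\Big)^N
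\le\Big(1-\frac{\lambda R(h)}N+\frac{\lambda^2v(h)}{2N^2}\Big)^N
\le e^{-\lambda R(h)+\lambda^2v(h)/(2N)}. \tag{5}
$$
The base of the second power is positive, since it dominates the base of the first. Inequality (5) says that $\mathbb E[e^{f_\lambda(h,S)}]\le1$, so $\mathbb E[c_\lambda(S)]\le1$ by Tonelli's theorem.

Now apply Theorem 3. If the right-hand side of (4) is finite, then $\hat R(\cdot,S)$, $v$ and $R\le\sqrt v$ are $Q$-integrable, and (4) is a rearrangement of (1). Otherwise there is nothing to prove. ∎

### 4.1 Worst-Case Bounds

In the first setting, the final loss is controlled by the initial one.

**Corollary 7.** *Suppose that $\mathbb E[\ell(x^{(0)},P)^2]<\infty$. Let $r:\mathcal H\to[0,\infty)$ be measurable, with $\ell(h,P)\le r(h)\,\ell(x^{(0)},P)$ almost surely for each $h$. Then Theorem 6 applies with*
$$
X(h,p)=\ell(h,p),\qquad v(h)=r(h)^2\,\mathbb E[\ell(x^{(0)},P)^2].
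$$

**Proof.** Squaring the hypothesis and taking expectations gives (3). ∎

### 4.2 Conditional Boundedness

In the second setting, the algorithm may diverge on some problems. For a measurable threshold $g:\mathcal P\to\mathbb R$, define the *sublevel set* and the *sublevel probability* by
$$
L_h:=\{p:\ell(h,p)\le g(p)\},\qquad \rho(h):=\mathbb P\{P\in L_h\}.
$$
The indicator $\mathbf 1_{L_h}(p)$ is jointly measurable, so $\rho$ is measurable by Tonelli's theorem. SFO define $\rho$ through a conditional distribution. As their hyperparameter is independent of $P$, the two definitions agree $\pi$-almost everywhere.

Where $\rho(h)>0$, put
$$
X(h,p):=\frac{\ell(h,p)\,\mathbf 1_{L_h}(p)}{\rho(h)},\qquad
v(h):=\frac{\mathbb E[g(P)^2\,\mathbf 1_{L_h}(P)]}{\rho(h)^2}, \tag{6}
$$
and set both to zero elsewhere. On $\{\rho>0\}$, the function $R(h)=\mathbb E[\ell(h,P)\mid P\in L_h]$ is the *sublevel risk* of SFO, and $\hat R$ is their *empirical sublevel risk*.

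**Corollary 8 (Main theorem of SFO).** *Suppose that Assumptions 1 and 2 hold, that $\mathbb E[g(P)^2]<\infty$, and that $\pi\{\rho>0\}=1$. Let $\Gamma\subset(0,\infty)$ satisfy Assumption 3 for the exponents built from (6). Then, with probability at least $1-\varepsilon$, the sublevel risk satisfies*
$$
Q[R]\le Q[\hat R(\cdot,S)]+\frac{\mathrm{KL}(Q)+\log(K/\varepsilon)+C}{\lambda}+\frac{\lambda}{2N}\,Q[v]
$$
*for all $\lambda\in\Gamma$ and all posteriors $Q$.*

**Proof.** On $L_h$ we have $0\le\ell(h,\cdot)\le g$, so (3) holds and Theorem 6 applies. The set $\{\rho=0\}$ is null for the prior and for every posterior. ∎

SFO record two further forms of this bound, and both hold on the same event. Put $A:=\mathrm{KL}(Q)+\log(M/\varepsilon)$. If $\lambda^*:=\sqrt{2NA/Q[v]}$ belongs to $\Gamma$, as they assume, then inserting it into (4) gives
$$
Q[R]\le Q[\hat R(\cdot,S)]+\sqrt{\frac{2A\,Q[v]}{N}}. \tag{7}
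$$
If moreover $g\equiv\vartheta$ and $\rho\ge\rho_l>0$ $\pi$-almost surely, then $Q[v]\le\vartheta^2/\rho_l^2$. The last term of (7) is then at most $(\vartheta/\rho_l)\sqrt{2A/N}$.

### 4.3 Removing the Covering Assumption

Theorem 3 accepts any majorant $W$. In particular, we may sum over a grid that depends on the hyperparameter.

**Theorem 9.** *Suppose that Assumptions 1 and 2 and condition (3) hold, and let $M:=\sqrt N+3$. With probability at least $1-\varepsilon$, inequality (4) holds for all $\lambda>0$ and all posteriors $Q$. On the same event, (7) holds whenever $\mathrm{KL}(Q)$ and $Q[v]$ are finite.*

**Proof.** Let $U$ be the set of even integers in $[0,\sqrt N+1]$, so that $|U|\le(\sqrt N+3)/2$. For $u\ge0$, put $\lambda(u,h):=u\sqrt{N/v(h)}$ if $v(h)>0$, and $\lambda(u,h):=0$ otherwise. We claim that, for all $\lambda>0$, $h$ and $s$,
$$
f_\lambda(h,s)\le\tfrac12+\max_{u\in U}f_{\lambda(u,h)}(h,s). \tag{8}
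$$
If $R(h)\le\hat R(h,s)$, then $f_\lambda\le0=f_0$, and $u=0$ suffices. Otherwise $v(h)>0$, and $z:=(R-\hat R)\sqrt{N/v}$ lies in $(0,\sqrt N]$. For every real $u\ge0$ we then have
$$
f_{\lambda(u,h)}(h,s)=\tfrac12z^2-\tfrac12(u-z)^2 .
$$
Since $U$ contains a point within distance $1$ of $z$, this proves (8).

By (8), the measurable function
$$
W(s):=\sqrt e\,\sum_{u\in U}\int e^{f_{\lambda(u,h)}(h,s)}\,\pi(dh)
$$
dominates every $c_\lambda$. Inequality (5) holds for each $h$ separately, so Tonelli's theorem gives $\mathbb E[W(S)]\le\sqrt e\,|U|\le M$. Theorem 3 now yields (4) as before, and taking the infimum over $\lambda>0$ yields (7). ∎

**Remark 10.**

(i) Let $\pi=\delta_h$, and let $X(h,\cdot)$ be finite but unbounded. For $\lambda<\lambda'$, the difference $\log c_\lambda(s)-\log c_{\lambda'}(s)$ equals $(\lambda'-\lambda)\hat R(h,s)$ plus a constant, so it is unbounded in $s$. The covering assumption of SFO then holds only for finite $\Gamma$, whereas Theorem 9 allows $\Gamma=(0,\infty)$.

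(ii) The main experiments of SFO use $N=250$ and a grid of $K=75\,000$ indices. There, Theorem 9 replaces $\log K\approx11.2$ by $\log(\sqrt{250}+3)\approx2.9$. When $Ke^C<\sqrt N+3$, Corollary 8 has the smaller constant.

## 5 Discussion and Limitations

The proof of Theorem 1 consists of (2), (5) and the substitution (6). The table compares it with the original.

| Task | SFO | This paper |
|---|---|---|
| Uniformity in $Q$ | Variational lemma for exponential families | $1+x\le e^x$ in (2) |
| Uniformity in $\lambda$ | Tail bound at each index, then a covering lemma | The choice $W=e^C\sum_j c_{\lambda_j}$ |
| Exponential moment | Two parallel proofs and a quoted lemma | Inequality (5) |
| Measure theory | Three lemmas and regular conditional distributions | Tonelli's theorem |

We see three limitations. First, this is a shorter arrangement of the exponential-moment method and not a new method. The shortest alternative known to us would adapt the finite-grid proof of Alquier (2024) to coverings and insert the lower-tail estimate of Maurer (2003). Against that combination the gain is modest: the variational formula and the supremum over posteriors disappear. For a single index, our proof is essentially the classical one.

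Second, the remaining steps reflect the content of the statement. If $\mathcal H$ and $\Gamma$ are single points, Theorem 3 is Markov's inequality. The factor $K$ in Theorem 3 cannot be lowered either. To see this, let $\mathcal H$ be a point, $\Gamma=\{1,\dots,K\}$ and $0<M<K$, and choose $\delta$ with $\varepsilon<\delta<\min\{1,\varepsilon K/M\}$. For an atomless data distribution, take disjoint events $B_j$ of probability $\delta/K$ and exponents with $c_j=(K/\delta)\mathbf 1_{B_j}$. Each $c_j$ has mean one, yet (1) fails with probability $\delta>\varepsilon$.

Third, as in SFO, the bounds involve the population quantities $\rho$ and $v$, which have to be bounded or estimated in practice. We do not address this step or their training procedure.
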